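# Classifying specification shapes across the polynomial hierarchy

Claude

*Autonomous unpublished manuscript*

We determine how the complexity of solving a game on an explicitly given finite arena depends on the *shape* of its winning condition, a Boolean combination of atoms $GF\,a$ and $FG\,b$. A *fragment* is any set of shapes that is closed under deleting atoms; the predicates inside the atoms are unrestricted. We prove that the games of every fragment either reduce in polynomial time to parity games, or are complete for one of the classes

$$\Sigma_k,\ \Pi_k\ \ (k\ge 1),\qquad \Delta_k\ \ (k\ge 3),\qquad \mathrm{PSPACE},$$

or are equivalent to the disjoint union of a $\Sigma_k$-complete and a $\Pi_k$-complete problem. The case that applies is determined by the quantifier prefixes that embed into the shapes of the fragment. Every level $\Sigma_k$ and $\Pi_k$ of the polynomial hierarchy occurs, and so does $\Delta_k$ for every odd $k\ge3$.

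## 1 Introduction

Synthesis from linear-time temporal logic takes doubly-exponential time (Pnueli and Rosner, 1989), so many tools accept only specifications of a fixed format. In generalised reactivity(1) synthesis (Piterman et al., 2006), the safety part of a specification is compiled into an arena. The rest is an implication between two conjunctions of atoms $GF\,a$. Ehlers (2010) asked how far this format can be extended. He admitted conjuncts of Rabin index one, which adds atoms $FG\,b$, and obtained parity games with five colours. He also showed that such a construction cannot handle Rabin index two unless $P=NP$.

This leaves open what a richer format actually costs. The answer is known for individual formats. Rabin games are NP-complete and Streett games are coNP-complete (Emerson and Jutla, 1988), as are disjunctions and conjunctions of parity conditions, respectively (Chatterjee et al., 2007). Upward-closed conditions give coNP-complete games, and arbitrary Boolean combinations, called *Emerson-Lei conditions*, give PSPACE-complete ones (Hunter and Dawar, 2005). Bruyère et al. (2018) treat formats that arise from preference orders. Recent work provides algorithms guided by the Zielonka tree of the condition (Hausmann et al., 2024, 2026) and fine-grained lower bounds for Rabin games (Casares et al., 2024). We are not aware of a published classification of all formats, or of a format known to be complete for a higher level of the polynomial hierarchy.

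In this paper, we give such a classification. It covers explicitly given arenas and all formats that restrict only the Boolean shape of the condition and allow atoms to be omitted. We show that the games of such a format are, for every $k\geq 1$, either in $\Sigma_k$ or $\Pi_k$-hard, and dually. They are either in the polynomial hierarchy or PSPACE-complete. Unless they reduce to parity games, we identify their complexity up to many-one equivalence. No complexity-theoretic assumption is used.

The intermediate levels contain simple specifications. Asking the system to achieve one of several pairs of recurring goals under strong fairness assumptions is $\Pi_2$-complete. Nesting generalised reactivity(1) implications, on the other hand, is already PSPACE-complete.

The classification rests on *ladders*, which embed a quantifier prefix into a shape. A ladder yields a reduction from quantified Boolean formulas. The main work lies in the converse: if a prefix has no ladder, then the relevant part of the Zielonka tree is small enough to be guessed.

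Section 2 fixes the notation, and Section 3 introduces ladders and states the classification. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats the fragments that lie between two levels and completes the proof. Section 7 applies the result to concrete formats, and Section 8 concludes.

## 2 Preliminaries

**Complexity classes** We write $\Sigma_k$, $\Pi_k$ and $\Delta_{k+1}=P^{\Sigma_k}$ for the levels of the polynomial hierarchy. All reductions are deterministic polynomial-time many-one reductions.

**Shapes and games** A *shape* $\varphi$ is an ordered binary tree whose inner nodes, the *gates*, are labelled $\wedge$ or $\vee$, and whose leaves are labelled $GF$ or $FG$. We write $n$ for the number of leaves and identify a node with the subformula below it.

An *arena* is a finite directed graph without dead ends whose vertices are divided between player 0 (the environment) and player 1 (the system). A *game* consists of an arena, a shape and, for each vertex, a set of leaves that the vertex *carries*. A leaf is *dropped* in a play if it is carried only finitely often. A $GF$-leaf is true iff it is not dropped, and an $FG$-leaf is true iff it is dropped. Thus the leaves stand for atoms with arbitrary vertex predicates.

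If $S$ is the set of dropped leaves, then $g[S]\in\{0,1\}$ denotes the value of node $g$, and player $\varphi[S]$ wins the play. These games are determined and can be solved in PSPACE (Hunter and Dawar, 2005).

We call $GF$-leaves *0-leaves*, $FG$-leaves *1-leaves*, $\wedge$-gates *0-gates* and $\vee$-gates *1-gates*. A $p$-leaf has value $p$ iff it is dropped, and a $p$-gate has value $p$ iff one of its children does. A child of a $p$-gate is *neutral* if its value is $1-p$. Dropping further $p$-leaves can change values only towards $p$, which we call *monotonicity*. All notions are symmetric in 0 and 1.

**Minors and fragments** For a non-empty set $\Gamma$ of leaves, the *minor* $\varphi|\Gamma$ is obtained by deleting all other leaves. A gate that loses one child is replaced by its other child, so deleting a subformula has the same effect as making it neutral.

A *fragment* is a set $\mathcal C$ of shapes that is closed under minors. The problem $\mathrm{Game}(\mathcal C)$ asks whether player 1 wins from a given vertex of a game whose shape is in $\mathcal C$. By the tree theorem of Kruskal (1960), $\mathcal C$ is defined by finitely many excluded minors, so membership in $\mathcal C$ is decidable in polynomial time.

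**Alive leaves** A leaf $\lambda$ is *alive* at $S$ if the function $Z\mapsto\varphi[S\cup Z]$ depends on $\lambda$. By constant propagation, this holds iff $\lambda\notin S$ and every sibling along the path from the root to $\lambda$ is neutral at some superset of $S$. This can be tested in polynomial time.

The function $Z\mapsto\varphi[S\cup Z]$ is computed by the minor on the alive leaves, or is constant if there are none. We denote this minor or constant by $\varphi_S$.

A set $\Gamma$ is alive at $S$ if all its leaves are. In that case the maximal subformulas without leaves in $\Gamma$ can be made neutral simultaneously. Hence there is a set $S'\supseteq S$, disjoint from $\Gamma$, with

$$\varphi[S'\cup Z]=(\varphi|\Gamma)[Z]\quad\text{for all } Z\subseteq\Gamma. \tag{1}$$

**Zielonka trees** The root of the Zielonka tree of $\varphi$ is $\emptyset$. At a node $S$ with $\varphi[S]=1-p$, player $p$ *moves*. A *move* is an inclusion-minimal set $B$ with $\varphi[S\cup B]=p$, and the children of $S$ are the sets $S\cup B$. Equal sets reached along different branches count as different nodes. The height of the tree is at most $n$.

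A subarena *avoids* $S$ if none of its vertices carries a leaf of $S$. A *$q$-dominion* is a subarena that the opponent of $q$ cannot leave and in which $q$ wins from every vertex. Player $q$ wins from $v$ iff $v$ lies in a $q$-dominion. For a subarena $H$ that avoids the node $S$, the following facts are classical (Zielonka, 1998; Dziembowski et al., 1997).

- **(Z1)** Let $\varphi[S]=q$. For a child $T$, let $H_T$ be $H$ without the $q$-attractor of the vertices that carry a leaf of $T$. Then $q$ wins everywhere in $H$ iff $q$ wins everywhere in $H_T$ for every child $T$.
- **(Z2)** Let $\varphi[S]\neq q$. Then $q$ wins everywhere in $H$ iff $H$ can be emptied by repeating the following step: choose a child $T$ and a non-empty $q$-dominion of the current arena that avoids $T$, and remove the $q$-attractor of this dominion.

In a *parity game*, player $p$ wins if the highest colour seen infinitely often has parity $p$. We use the following reduction (Hausmann et al., 2024, Theorem 4).

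- **(Z3)** The winner from $v$ is the winner from $(v,\emptyset)$ in the following parity game. Its positions are pairs $(u,S)$ of a vertex and a tree node, and their colour is $2(n-\mathrm{depth}(S))+\varphi[S]$. If $S$ has children, the player who moves at $S$ picks one. Otherwise, the owner of $u$ picks a successor $u'$, and the play continues at $(u',S')$. Here $S'$ is the deepest node on the branch to $S$ that contains no leaf carried by $u$.

## 3 Obtaining quantifier prefixes from the shape of a specification

A *stage* of player $p$ consists of a set $R$ of leaves, its *base*, and $r\ge1$ disjoint pairs $\{a_i,b_i\}$ of $p$-leaves outside $R$. The leaves in the pairs are the *options*, and $O$ is the set of options. We require that for all $Z\subseteq O$,

$$\varphi[R\cup Z]=p\iff Z\text{ meets every pair.}$$

For example, the shapes

$$X_r=\bigvee_{i\le r}(GF\wedge GF),\qquad Y_r=\bigwedge_{i\le r}(FG\vee FG)$$

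have a stage with $r$ pairs for player 0 and player 1, respectively.

Fixing all leaves other than the options according to $R$ leaves a read-once formula that depends on every option. For $p=0$, its minterms are the pairs. Two variables of a read-once formula share a minterm iff their lowest common ancestor is an $\wedge$-gate. Thus every stage has the following property.

- **(S)** Siblings along the path to an option are neutral at $R$ unless they contain an option. The lowest common ancestor of two options is a $p$-gate iff they form a pair. We call it the *gate of the pair*; it has no other option below it.

A *ladder* is a sequence of stages with $R_j\cup O_j\subseteq R_{j+1}$. Its *signature* is the word $p_1^{r_1}p_2^{r_2}\cdots$ that lists the owner of each pair. We say that $\varphi$ *has* this signature. We can remove a pair by adding it to its base and discarding stages without pairs, so the signatures of $\varphi$ are closed under subsequences. By (1), a shape has all signatures of its minors.

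Let $A(k,p,m)=p^m(1-p)^mp^m\cdots$ consist of $k$ blocks. A fragment *has the prefix $(k,p)$* if for every $m$, one of its members has the signature $A(k,p,m)$. It has the prefixes $(k,0)$ and $(k,1)$ *jointly* if for every $m$, a single member has both signatures. Each prefix $(k+1,p)$ implies both $(k,0)$ and $(k,1)$.

**Theorem 1.** *Let $\mathcal C$ be a fragment.*

1. *If $\mathcal C$ has no prefix $(k,p)$ with $k\ge1$, then $\mathrm{Game}(\mathcal C)$ reduces to solving parity games.*
2. *If $\mathcal C$ has all prefixes, then $\mathrm{Game}(\mathcal C)$ is PSPACE-complete.*

*Otherwise, let $k\geq1$ be the largest number such that $\mathcal C$ has a prefix $(k,p)$.*

3. *If $\mathcal C$ has $(k,1)$ but not $(k,0)$, then $\mathrm{Game}(\mathcal C)$ is $\Sigma_k$-complete. In the opposite case it is $\Pi_k$-complete.*
4. *If $\mathcal C$ has both, but not jointly, then $\mathrm{Game}(\mathcal C)$ is equivalent to the disjoint union of a $\Sigma_k$-complete and a $\Pi_k$-complete problem.*
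5. *If $\mathcal C$ has both jointly, then $k\ge2$ and $\mathrm{Game}(\mathcal C)$ is $\Delta_{k+1}$-complete.*

The definition of a prefix says nothing about the size of the members that witness it. We first show that they can be chosen small and computed efficiently.

### 3.1 Small minors

Let $\varphi[P_0]=0$ and $\varphi[P_1]=1$. Following Karchmer and Wigderson (1990), we walk down from the root, moving at a $p$-gate to the leftmost child that has value $p$ at $P_p$. Every node on this walk has value 0 at $P_0$ and value 1 at $P_1$. Let $\lambda(P_0,P_1)$ be the leaf reached.

Fix one or two ladders of $\varphi$. To a pair $\{a_i,b_i\}$ of a stage, we assign three *test sets*:

$$R\cup\{a_1,\dots,a_r\},\qquad R\cup\{b_1,\dots,b_r\},\qquad (R\cup O)\setminus\{a_i,b_i\}.$$

For a non-empty set $J$ of pairs, let $\Gamma_J$ consist of all leaves $\lambda(P_0,P_1)$ where $P_0$ and $P_1$ are test sets of pairs in $J$.

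**Lemma 2.** *We have $|\Gamma_J|\le 9|J|^2$. Removing the pairs outside $J$ and intersecting the bases with $\Gamma_J$ yields ladders of $\varphi|\Gamma_J$. If all bases contain $S$, then $\Gamma_J$ is alive at $S$.*

*Proof.* The size bound is immediate. Consider any non-empty families $\mathcal P_0,\mathcal P_1$ of sets with values 0 and 1, and the minor on all the resulting leaves $\lambda(P_0,P_1)$. The pairs $(P_0,P_1)$ whose walk passes through a given node form a product $\mathcal P_0'\times\mathcal P_1'$. At a $p$-gate, $\mathcal P'_p$ is divided between the children, and every surviving child inherits all of $\mathcal P'_{1-p}$. By induction from the leaves, each pruned node has value 0 on $\mathcal P'_0$ and value 1 on $\mathcal P'_1$. So the minor agrees with $\varphi$ on both families.

We apply this to the test sets of $J$ together with all *transversals* of the stages that meet $J$. A transversal consists of the base and one option from each pair.

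Transversals contribute no further leaves. Indeed, a transversal of player $p$ is consulted only at $p$-gates. By (S), the walk does not depend on the choice of the transversal until it reaches the gate of a pair, and from there on only this pair matters. Hence one of the first two test sets gives the same walk.

So $\varphi|\Gamma_J$ has the right value on all these transversals and on the third test set of each pair in $J$. By monotonicity, this gives the defining property of a stage for the remaining pairs. In particular, their options belong to $\Gamma_J$.

Finally, $\lambda(P_0,P_1)$ lies in only one of $P_0$ and $P_1$, and each sibling along its path is neutral at one of them. If both sets contain $S$, the leaf is therefore alive at $S$. □

### 3.2 Computing ladders

**Lemma 3.** *Let $\sigma(m)$ be $(01)^m$, or $A(k,p,m)$ for fixed $k$ and $p$. Suppose that for every $m$, some member of a fragment $\mathcal C$ has the signature $\sigma(m)$. Then such a member and its ladder can be computed in time polynomial in $m$. The same holds for two such sequences that occur jointly.*

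*Proof.* Take a member $\varphi$ for a large value $M$. Index its pairs by $(c,i)$, where $c$ ranges over a fixed finite set and $i\le M$, so that every $I\subseteq\{1,\dots,M\}$ selects the signature or signatures for $|I|$. Let $\Gamma_I$ be the corresponding set from Lemma 2. Each of its leaves is named by two test sets, and thus by two indices from $I$ and a bounded amount of other data.

The minor $\varphi|\Gamma_I$ and its ladders are determined by the following information:

- which names denote leaves, which denote the same leaf, and the labels and order of these leaves;
- the label of the lowest common ancestor of any two leaves, and the branching pattern of any three;
- which pairs share a stage, which leaves are the two options of a pair, and which leaves lie in the set $R\cup O$ of its stage.

Each item involves at most six indices. Label every six-element subset of $\{1,\dots,M\}$ with this information, replacing indices by their ranks. The number of labels does not depend on $M$.

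By Ramsey's theorem, for each $m$ there are a member and a set $I$ of size $m$ whose six-element subsets all have the same label. Some label occurs in this way for infinitely many $m$, and hence for all $m\ge6$. We hard-wire it into the algorithm. From it, all the information above can be read off for $|I|=m$, and the tree and ladders can be assembled in polynomial time. The result is a minor of a member of $\mathcal C$. □

## 4 Proving hardness by reduction from quantified Boolean formulas

Our reduction is in the style of Emerson and Jutla (1988) and Hunter and Dawar (2005).

Take a ladder and a quantified Boolean formula with one variable $x_i$ per pair $\{a_i,b_i\}$, in the order of the ladder. The variables of player 1 are existential, those of player 0 are universal, and the matrix $\theta$ is in negation normal form. We build a game as follows.

- The arena is the syntax tree of $\theta$, with an edge from each literal back to the root. Player 1 owns the disjunctions and player 0 owns the conjunctions.
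- A literal of a variable in stage $j$ carries all leaves outside $R_j\cup O_j$. In addition, $x_i$ carries $a_i$ and $\neg x_i$ carries $b_i$. Other vertices carry nothing.

Consider a play, and let $j$ be the first stage whose literals are visited infinitely often. Literals of later stages carry no leaf of $R_j\cup O_j$. The dropped set therefore consists of $R_j$ and those options of stage $j$ whose literals are visited finitely often. So the owner of stage $j$ wins iff no variable of this stage has both of its literals visited infinitely often.

Suppose that the quantified formula has value $q$. Player $q$ maintains an assignment in which his own variables are computed from the opponent's earlier variables by a winning strategy for the formula. The matrix always has value $q$ under this assignment, so in each round he can steer the play to a literal with value $q$. If its variable belongs to the opponent, he then flips this variable and recomputes his own.

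With $j$ as above, the variables of earlier stages eventually stay fixed. If $q$ owns stage $j$, then its variables also stay fixed, so only one literal of each is visited from then on. If the opponent owns stage $j$, then successive visits to one of its variables alternate between the two literals. Player $q$ wins in both cases.

**Proposition 4.** *$\mathrm{Game}(\mathcal C)$ is $\Sigma_k$-hard if $\mathcal C$ has the prefix $(k,1)$, and $\Pi_k$-hard if it has $(k,0)$. It is $\Delta_{k+1}$-hard if $\mathcal C$ has both jointly, and PSPACE-hard if $\mathcal C$ has all prefixes.*

*Proof.* All claims except the one on $\Delta_{k+1}$ follow from the construction and Lemma 3.

Consider a polynomial-time computation with a $\Sigma_k$ oracle, and assume that it outputs its last oracle answer. By the Cook-Levin construction, the $t$-th answer $y_t$ is the value of a polynomial-size formula with a $\Sigma_k$ prefix and free variables $y_1,\dots,y_{t-1}$.

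Using the two ladders of one shape, build one arena for this formula and one for its negation. Replace the literals $y_s$ and $\neg y_s$ by edges to the roots of the arenas built for them. A play never returns along such an edge, so the edge acts as a constant whose value is the winner at its target. The argument above and induction on $t$ show that the arena for $y_t$ is won by player $y_t$. □

## 5 Solving games in which a prefix is missing

### 5.1 From many moves to a stage

Let player $p$ move at $S$, and let $\Gamma$ be a set of leaves. A move $B$ is *$\Gamma$-safe* if $\Gamma$ is alive at $S\cup B$. A stage of player $p$ is *$\Gamma$-safe* if its base contains $S$ and $\Gamma$ is alive at $R\cup O$. By (1), any ladder of $\varphi|\Gamma$ can be appended to a $\Gamma$-safe stage.

**Lemma 5.**

*(a) If there are two $\Gamma$-safe moves, there is a $\Gamma$-safe stage with one pair.*

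*(b) If there are more than $(2n)^{r+|\Gamma|}$ $\Gamma$-safe moves, there is a $\Gamma$-safe stage with $r$ pairs.*

*Proof.* By symmetry, let $p=0$. Passing to $\varphi_S$, we may assume that $S=\emptyset$. Only sets $D$ of 0-leaves will be dropped.

Call a node *touched* by $D$ if it has a leaf in $D$, and *dead* at $D$ if it has value 0 at all supersets of $D$. Untouched nodes are not dead. An $\wedge$-gate is dead iff one child is, and an $\vee$-gate is dead iff both children are. A leaf outside $D$ is alive iff no sibling at an $\wedge$-gate on its path is dead.

Every subformula with value 1 at $\emptyset$ has a move, since dropping all 0-leaves makes all leaves false. A move of an $\wedge$-gate is a move of one child. A move of an $\vee$-gate is a union of moves, one for each child that has value 1 at $\emptyset$. Let $T_B$ be the set of nodes touched by a move $B$ of $\varphi$. At each $\wedge$-gate in $T_B$, the move $B$ *chooses* one child, and these choices determine $B$.

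Both parts use the following construction. Let $g_1,\dots,g_r\in T_B$ be $\wedge$-gates, none below another. Let $B_i$ be a move of the child of $g_i$ that $B$ does not choose, and put $D=B\cup B_1\cup\dots\cup B_r$. Pick $a_i\in B$ below $g_i$ and $b_i\in B_i$, and let $R$ be $D$ without these $2r$ leaves.

By minimality of moves, $g_i[R\cup Z]=0$ iff $Z$ meets $\{a_i,b_i\}$. If all $g_i$ have value 0, then so does $\varphi$, as it does at $B$. If some $g_i$ has value 1, then so does $\varphi$, since the unchosen children of the $\wedge$-gates above $g_i$ are untouched. Thus we have a stage with $R\cup O=D$. It remains to arrange that $\Gamma$ is alive at $D$.

(a) Two safe moves $B\ne B'$ choose different children at some $\wedge$-gate $g\in T_B\cap T_{B'}$. By exchanging them if necessary, assume that $g$ is dead at $B$ if it is dead at $B'$. Take $g_1=g$, and let $B_1$ be the part of $B'$ below $g$.

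Then $g$ is dead at $D$ iff it is dead at $B$. So the leaves of $\Gamma$ outside $g$ remain alive. For a leaf of $\Gamma$ below $g$, each sibling on its path has the same dropped leaves as at $B$ or as at $B'$. Both moves are safe, so this leaf remains alive as well.

(b) A move $B$ is determined by the set of children that it chooses at the lowest $\wedge$-gates of $T_B$, because all its other choices lead towards these. There are $2n-1$ nodes, so some safe move $B$ has at least $r+|\Gamma|$ such lowest gates.

We assign to every $\lambda\in\Gamma$ an *anchor*, which is an $\vee$-gate in $T_B$ with a child outside $T_B$. Let $h$ be the lowest node of $T_B$ on the path to $\lambda$. It is a gate, as $\lambda\notin B$. If $h$ is an $\vee$-gate, it is the anchor.

Otherwise, the chosen child $h'$ of $h$ is a sibling on the path to $\lambda$, and so it is not dead at $B$. Descend from $h'$ through nodes that are not dead, taking the chosen child at $\wedge$-gates. The leaves in $B$ are dead, so this descent leaves $T_B$ at some $\vee$-gate, which we take as the anchor.

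Each anchor lies below at most one lowest $\wedge$-gate of $T_B$. We can therefore choose $r$ lowest gates $g_1,\dots,g_r$ that are not ancestors of any anchor, and arbitrary moves $B_i$ for them.

Consider the path from the root to the anchor of $\lambda$. It contains no $g_i$. Hence every child of a node on this path that lies outside $T_B$ is untouched by $D$. This covers the child of $h$ that contains $\lambda$, the unchosen children of the $\wedge$-gates on the path, and one child of the anchor. Going upwards from the anchor, we see that no node on the path is dead at $D$, including $h'$ if it exists. Thus $\lambda$ is alive at $D$. □

### 5.2 Counting nodes of the Zielonka tree

Call a node $S$ *$\sigma$-rich* if there is a ladder with signature $\sigma$ whose bases contain $S$. Ancestors of rich nodes are rich.

By Lemma 2 and (1), $S$ is $\sigma$-rich iff there is a *witness*: a set $\Gamma$ of at most $9|\sigma|^2$ leaves that is alive at $S$ and whose minor has the signature $\sigma$. For the empty signature we take $\Gamma=\emptyset$. For fixed $\sigma$, richness can thus be tested in polynomial time.

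A *$p$-subtree* of the Zielonka tree contains the root, keeps all children at nodes where $p$ moves, and keeps at most one child elsewhere.

**Lemma 6.** *Fix $p$, $m$ and a word $\tau$. For shapes without the signature $p^m\tau$, the following are bounded by a polynomial in $n$:*

*(i) the number of $\tau$-rich children of a node at which $p$ moves;*

*(ii) the number of $\tau$-rich nodes in a $p$-subtree.*

*Proof.* Put $c=9(m+|\tau|)^2$. There are at most $(n+1)^c$ possible witnesses for each word $p^j\tau$ with $j\le m$.

For a fixed witness $\Gamma$ for $\tau$, a $\Gamma$-safe stage with $m$ pairs would give the signature $p^m\tau$. So Lemma 5(b) bounds the number in (i) by $b=(n+1)^c(2n)^{m+c}$.

For (ii), let $N_j$ be the number of $p^j\tau$-rich nodes in the subtree. We have $N_m=0$. Take a node that is $p^j\tau$-rich, with witness $\Gamma$, but not $p^{j+1}\tau$-rich. Let $T$ be the highest node on its branch that is not $p^{j+1}\tau$-rich. Then $T$ is the root or a $\tau$-rich child of a $p^{j+1}\tau$-rich node, which leaves at most $1+bN_{j+1}$ possibilities.

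At or below $T$, no node has two children in the subtree at which $\Gamma$ is alive. Otherwise, Lemma 5(a) would make $T$ $p^{j+1}\tau$-rich. So $T$ and $\Gamma$ confine our node to a single path, and

$$N_j\le N_{j+1}+(1+bN_{j+1})(n+1)^{c+1}.$$

As $m$ is fixed, $N_0$ is polynomial. □

### 5.3 The algorithm

**Proposition 7.** *Fix $k\ge1$, $m$ and $p$, and let $q=1-p$. For shapes without the signature $A(k,p,m)$, deciding whether player $q$ wins from a given vertex is in $\Sigma_k$.*

*Proof.* We use induction on $k$. Let $\tau=A(k-1,q,m)$, so that the signature $p^m\tau$ is missing. Call a node *rich* if it is $\tau$-rich, and *poor* otherwise. For a subarena $H$ that avoids $S$, the *claim* $(S,H)$ states that $q$ wins everywhere in $H$.

Poor nodes exist only for $k\ge2$. At a poor node $S$, the plays in $H$ are decided by $\varphi_S$, which is constant or lacks the signature $\tau$. By induction and determinacy, such a claim can be checked in $\Pi_{k-1}$.

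The algorithm guesses a subarena $H$ that contains the given vertex and that $p$ cannot leave. It then certifies $(\emptyset,H)$. A claim at a poor node is checked directly. A claim $(S,H)$ with $S$ rich and $H$ non-empty is certified as follows.

- If $p$ moves at $S$, the certificate lists the rich children $T$ and certifies each claim $(T,H_T)$. The verifier checks that every unlisted child $T$ is poor and satisfies $(T,H_T)$.
- If $q$ moves at $S$, the certificate gives a sequence of children and dominions as in (Z2), and certifies the claim for each of them.

By (Z1) and (Z2), a valid certificate exists iff the claim is true. For $k\ge2$, all checks together are in $\Pi_{k-1}$. For $k=1$, every child is rich, and we check that a list is complete by counting moves. This takes polynomial time, by the recursive description of moves in the proof of Lemma 5.

It remains to bound the size of the certificate. Fix a vertex $u$. The dominions in (Z2) are disjoint, so at most one of them contains $u$. Hence the claims that contain $u$ belong to distinct nodes of a single $p$-subtree. By Lemma 6(ii), only polynomially many of them are at rich nodes. Each has polynomially many immediate subclaims, by Lemma 6(i) or by the disjointness of the dominions. Summing over $u$ gives a polynomial bound. □

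## 6 On fragments that have both prefixes of a level

### 6.1 The first level

**Lemma 8.** *For every $m$ there is an $M$ such that every shape with the signatures $0^M$ and $1^M$ has the signature $0^m1^m$ or $1^m0^m$.*

*Proof.* Call a ladder *wide* if it has a single stage, and *tall* if each stage has a single pair. A sufficiently long ladder contains a long wide or a long tall one, so we assume that both given ladders are of these kinds. We first treat a special case.

*Attachment.* Let $\psi$ have a wide or tall ladder with signature $0^{2m+1}$, and let $\chi$ have the signature $1^m$. Suppose that $\varphi$ arises from $\psi$ by replacing a node $w$ with $w\circ\chi$ for a gate $\circ$. We show that $\varphi$ satisfies the conclusion. Deleting leaves of $\psi$ preserves this form, possibly with a different $w$ and $\circ$.

If the ladder is wide, we reduce $\psi$ to its options, which form $X_{2m+1}$. We keep $m$ pairs that all lie below $w$, or $m$ pairs that have no leaf below $w$. The result is equivalent to $X_m\wedge\chi$ or to $X_m\vee\chi$. The former has the signature $1^m0^m$, and the latter has $0^m1^m$.

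If the ladder is tall, we delete leaves of $\psi$ until it is a minimal minor that preserves the values of all test sets. Call a test set *open* if $\varphi$ depends on the value of $\chi$ there.

There is an open test set. Let $z$ be the neutral value for $\circ$. Climb in $\psi$ from $w$ as long as the parent is a $(1-z)$-gate, and let $u$ be the node reached. If $u$ is the root, take a test set with value $z$. Otherwise, take a test set whose value changes when $u$ is deleted. In both cases, $u$ has value $z$ there and $\psi$ depends on $u$. So $w$ and all siblings between $w$ and $u$ have value $z$, and the test set is open.

Let $j$ be the first stage with an open test set if $\circ=\wedge$, and the last such stage if $\circ=\vee$. Replace stage $j$ by the ladder of $\chi$, played at this test set. During the earlier stages, keep $\chi$ at the first base of its ladder, where its value is 0. During the later stages, keep it at the end of its ladder, where its value is 1. In all these stages, $\chi$ is neutral or irrelevant. We obtain the signature $0^{j-1}1^m0^{2m+1-j}$, which suffices.

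*One ladder is wide.* By symmetry, let it belong to player 1. By Lemma 2, $2m+1$ pairs of the other ladder survive in a minor $\psi=\varphi|\Gamma$ whose size is bounded in terms of $m$.

By (S), at most $|\Gamma|$ pairs of the wide ladder have a leaf of $\Gamma$ below their gate. Every other pair lies in a maximal subformula without leaves in $\Gamma$. This subformula hangs off one of the boundedly many paths of $\varphi$ that are contracted in $\psi$.

For large $M$, either $m$ pairs lie in the same hanging subformula, or $m+1$ pairs lie in different ones along the same path. In the second case, (S) shows that the upper $m$ are attached by $\wedge$-gates. In both cases, $\varphi$ has a minor equivalent to $\psi$ with $Y_m$ attached, and the special case applies.

*Both ladders are tall.* Let each have $L$ stages, with $L$ large. Take a lowest node whose subtree contains the gates of at least $L/4$ stages of one ladder, say that of player 1. Let $g$ be this node if it is an $\vee$-gate, and otherwise the child that contains more of these gates. Then $g$ has a tall ladder of player 1 with at least $L/8$ stages. Moreover, at least $L/2$ stages of player 0 have their gate outside $g$, and hence at most one option in $g$.

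Suppose that $4m+2$ of the latter have no option in $g$. In $2m+1$ of them, $g$ has the same value. Fixing $g$ to this value yields a minor $\psi$ outside $g$ that retains these stages, and the special case applies with $\chi=g$.

Otherwise, $m$ stages have exactly one option in $g$. Outside $g$, we follow these stages. At their bases, the value of $\varphi$ equals that of $g$. At the first base, we can thus play $m$ stages of the ladder of $g$.

Between two consecutive later stages of that ladder, the value of $g$ falls from 1 to 0. If the leaves are dropped one at a time, this happens at a single 0-leaf. We use $m$ successive such leaves, and the sets dropped before them, in place of the options and bases of player 0 inside $g$. This gives the signature $1^m0^m$. □

### 6.2 The higher levels

An *oracle game* has positions $1,\dots,N$ with colours $c_i$ and monotone Boolean functions $F_i$ on sets of positions. At position $i$, player 1 picks a set $U$ with $F_i(U)=1$, and player 0 picks the next position from $U$. A player who cannot move loses, and infinite plays are decided by the parity condition.

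The next proof repeatedly discards a fraction of the candidates for a fixed point. This idea is due to Chen et al. (2024), and a polynomial query bound for nested fixpoints appears in the preprint arXiv:2612.42286. We also need to bound the computation between queries.

**Lemma 9.** *Oracle games can be solved in time polynomial in $N$ and the largest colour, using the functions $F_i$ and a $\Sigma_2$-complete problem as oracles.*

*Proof.* Add absorbing positions $w_0$ and $w_1$, where $w_p$ is won by player $p$. Allow player 1 to pick any set that contains $w_0$, or any previously allowed set together with $w_1$. This preserves the winners, and nobody gets stuck.

We pass to a discounted game as in Jurdziński (1998) and Zwick and Paterson (1996). Put $r_i=-(-N)^{c_i}$, $W=\max_i|r_i|$, $\varepsilon=1/(8N^2W)$ and

$$f_i(x)=\varepsilon r_i+(1-\varepsilon)\max_{U:F_i(U)=1}\ \min_{j\in U}x_j .$$

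The value $f_i(x)$ can be computed by testing the $N$ upper level sets of $x$. The map $f$ is monotone, and its unique fixed point $x^*$ is the value vector of the discounted game.

Positional strategies produce a lasso on at most $N$ positions. The mean weight of its cycle is at least $1/N$ if its top colour is odd, and at most $-1/N$ otherwise. Its discounted payoff differs from this mean by at most $4NW\varepsilon<1/N$. By positional determinacy of both games, player 1 wins from $i$ iff $x^*_i>0$.

The lasso payoffs have a common denominator with polynomially many bits. After scaling the weights by it, $x^*$ is an integer point in $[-K,K]^N$, with $\log K$ polynomial.

We maintain a set $Y$ of integer points of this cube that contains $x^*$, starting with all of them. For an integer point $x$, define

$$C_0(x)=\{y: y\le x\},\qquad C_i(x)=\{y: y_i-x_i=\max_j(y_j-x_j)\ge0\}.$$

If $f(x)\ne x$, then one of these sets can be discarded.

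- If $f_i(x)<x_i$, then $x^*\notin C_i(x)$. Otherwise, with $d=x_i^*-x_i$, we would have $x_i^*=f_i(x^*)\le f_i(x)+(1-\varepsilon)d<x_i+d$.
- If $f(x)\ge x$, then $x^*\ge f(x)$ by monotonicity, so $x^*\notin C_0(x)$.

To see that a good query point exists, minimise over the integer points the function

$$\Phi(x)=\frac1{|Y|}\sum_{y\in Y}\max(0,y_1-x_1,\dots,y_N-x_N)+\frac{x_1+\dots+x_N}{N+1}.$$

We have $\Phi(0)\le K$ and $\Phi(x)\ge\|x\|_\infty/(N+1)-K$. So there is a minimiser $x$, and $\|x\|_\infty\le2K(N+1)$.

Decreasing $x_i$ by one raises the maximum by one exactly for $y\in C_i(x)$. Increasing all coordinates by one lowers it by one exactly for $y\notin C_0(x)$. Neither change decreases $\Phi$. Hence each of the $N+1$ sets contains at least $|Y|/(N+1)$ points of $Y$.

It remains to find a point that is nearly as good. There is a $\Sigma_2$ test which, given a circuit for a set, a number $s$ and a unary number $d$, accepts if the set has at most $s$ elements and rejects if it has more than $(1+1/d)s$ (Sipser, 1983; Stockmeyer, 1985). The list of discarded sets provides a circuit for $Y$.

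Let $d=N+1$. With the oracle, we find the least $s$, and a point $x$ in the above range, such that all sets $Y\setminus C_i(x)$ pass the test. Then $s\le|Y|N/(N+1)$. Evaluating $f(x)$ either finds $x^*$ or leaves at most $(1-1/(N+1)^2)|Y|$ candidates. So polynomially many rounds suffice. □

**Proposition 10.** *Fix $k$ and $m$, and consider the shapes that have neither the signature $A(k+1,0,m)$ nor $A(k+1,1,m)$. Their games reduce to parity games if $k=0$, and can be solved in $\Delta_{k+1}$ if $k\ge2$.*

*Proof.* Let $\tau_p=A(k,p,m)$. Call a node *high* if it is both $\tau_0$-rich and $\tau_1$-rich. Ancestors of high nodes are high. By Lemma 6, all 0-subtrees and all 1-subtrees contain polynomially many high nodes.

Let $L$ be the number of high nodes without high children, and let $L_p$ be the largest number of them in a $p$-subtree. At a node where $p$ moves, $L$ and $L_p$ are sums over the high children, while $L_{1-p}$ is a maximum. By induction, $L\le L_0L_1$. So there are polynomially many high nodes in total.

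For $k=0$, every node is high. We can then construct the whole tree in polynomial time and apply (Z3).

Let $k\ge2$. If the root is not high, Proposition 7 applies. Otherwise, we list the high nodes with an NP oracle and form an oracle game on the positions $(v,S)$ of (Z3) with $S$ high. For such a position $i$, let $F_i(U)=1$ iff player 1 can force that the next high position is in $U$, or that there is none and he wins.

This game has the same winners. The colours seen between two high positions are smaller than the colour of the first, so they can be ignored. A winning strategy of player 1 is transferred by concatenating the strategies that witness $F_i(U)=1$. For a positional winning strategy of player 0, let $U_i$ be the set of positions that he ever picks at $i$. Then $F_i$ is 0 on the complement of $U_i$. By determinacy, he can force the next high position to be in $U_i$, or win without one.

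By Lemma 9, it suffices to evaluate $F_{(v,S)}(U)$ in $\Delta_{k+1}$. Let $p$ move at $S$. For a high child, the outcome is read off from $U$.

Choosing any other child $T$ leads, by (Z3), to a game for $\varphi_T$ in which the vertices that carry a leaf of $T$ are sinks. The winners at the sinks are determined by $U$, and two attractor computations remove them.

For children that are not $\tau_{1-p}$-rich, "$p$ wins" is in $\Sigma_k$ by Proposition 7. A single query therefore decides whether $p$ wins through one of them. By Lemma 6(i), the remaining children are polynomially many, and we list them with the oracle. Those that are not high are not $\tau_p$-rich, so Proposition 7 decides each of them with one query. □

We can now assemble the classification.

*Proof of Theorem 1.* Case 1 is Proposition 10 for $k=0$. Case 2 follows from Proposition 4, and case 3 from Propositions 4 and 7.

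In case 4, the problem is both $\Sigma_k$-hard and $\Pi_k$-hard by Proposition 4. For some $m$, every member of $\mathcal C$ lacks $A(k,0,m)$ or $A(k,1,m)$. We find a missing signature in polynomial time and apply Proposition 7.

In case 5, Lemma 8 and the maximality of $k$ exclude $k=1$. Propositions 4 and 10 then give completeness. □

## 7 On specification formats covered by the classification

We apply Theorem 1 to the fragments that consist of all minors of the following shapes. Here $X$ and $Y$ stand for disjoint copies of $X_r$ and $Y_r$, with $r$ unbounded.

- **Every level occurs.** Consider $X\vee(Y\wedge(X\vee\cdots))$ with $k$ copies. Using one stage per copy, from the outside in, gives the prefix $(k,0)$. Along an increasing sequence of sets, each copy changes its value at most once. Once the whole shape has value 0, the first copy has already changed, so at most $k-1$ further changes are possible. Hence there is no signature $A(k,1,1)$, and the fragment is $\Pi_k$-complete. Its dual is $\Sigma_k$-complete, and the union of the two falls under case 4.

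- **The classes $\Delta_{2\ell+1}$ occur for $\ell\ge1$.** Take the conjunction of $\ell$ factors $X\vee FG$ and $\ell$ factors $GF\vee Y$. Each factor starts with value 1, supplies a stage with $r$ pairs, and can then be left with value 1. The factors can be used in any order, so both prefixes of length $2\ell$ occur jointly.

  Each factor changes its value at most twice, so a ladder has at most $4\ell$ stages. By (S), all but boundedly many of its pairs therefore lie inside copies of $X$ and $Y$. Each copy supplies pairs to at most one stage, after which it is constant. A prefix of length $2\ell+1$ would need $\ell+1$ copies of one kind. So the fragment is $\Delta_{2\ell+1}$-complete.

- **Alternative goals under strong fairness.** The format
  $$\bigwedge_i(GF\,a_i\to GF\,b_i)\ \to\ \bigvee_j(GF\,g_j\wedge GF\,g'_j)$$
  has the shape $\bigvee_i(GF\wedge FG)\vee X$. After a stage in $X$, player 1 can repeatedly use the $FG$-leaves of two fresh disjuncts as a pair. Their $GF$-leaves are dropped before the next stage. This gives the prefix $(2,0)$. By (S), all pairs of player 0 lie in $X$, which is permanently false from the first stage of player 1 onwards. So there is no signature $10$, and the format is $\Pi_2$-complete.

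- **Tiered guarantees.** The format
  $$GF\,a_1\to\big(GF\,g_1\wedge(GF\,a_2\to(GF\,g_2\wedge\cdots))\big)$$
  requires the $i$-th guarantee whenever the first $i$ assumptions hold. If any leaf is dropped, the value is that of the outermost dropped leaf. A stage of player $p$ is obtained by dropping everything up to some $(1-p)$-leaf, counting from the inside, and pairing the next two $p$-leaves. All signatures arise in this way, so the format is PSPACE-complete.

- **Rabin index two.** With Streett pairs as both assumptions and guarantees, the shape is $\bigvee_i(GF\wedge FG)\vee\bigwedge_j(FG\vee GF)$. Player 0 pairs the $GF$-leaves of two fresh guarantees, and player 1 then pairs the $FG$-leaves of two fresh assumptions. Dropping the other four leaves of these subformulas allows us to repeat. So the first format beyond generalised Rabin(1) in the hierarchy of Ehlers (2010) is already PSPACE-complete. Compare Condurache et al. (2016) for the hardness of combined Rabin and Streett conditions.

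## 8 Conclusion

We have shown that, on explicit arenas, the complexity of a minor-closed set of specification shapes is governed by the quantifier prefixes that embed into it. Apart from the fragments that reduce to parity games, this determines the complexity of every fragment up to many-one equivalence.

The result does not cover succinctly represented arenas, or formats that force different atoms to share a predicate. The exponents of the algorithms and the data hard-wired in Lemma 3 depend on the fragment, and we give no procedure that computes them from a list of excluded minors. We also leave open whether $\Delta_k$ occurs for some even $k\ge4$.
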